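# Complement Sampling from Almost Classical Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complement sampling asks for a string outside a subset $S\subset\{0,1\}^n$ of size $N/2$, where $N=2^n$. Benedetti, Buhrman and Weggemans showed that one quantum sample suffices, whereas $\Omega(N)$ classical samples are necessary. We determine how much coherence this separation needs when $S$ is uniformly random. Each qubit of each sample is independently left intact with a known probability $\eta$, and is otherwise secretly measured in the computational basis. All other operations are ideal. If $\eta\sqrt n\to\infty$, one sample and one layer of single-qubit rotations succeed with probability $1-o(1)$. If $\eta\sqrt n\to0$, any constant advantage over guessing takes $N^{1-o(1)}$ samples, even with joint measurements. If $\eta\sqrt n\to\mu\in(0,\infty)$, the optimal success probability from $N^\gamma$ samples converges to a staircase: for $1-\frac1j<\gamma<1-\frac1{j+1}$ the limit is $r^j/(1+r^j)$, with an explicit $r=r(\mu)>1$. For one noiseless sample and $n\ge8$, we also show that a layer of rotations is exactly optimal among all adaptive single-qubit measurements.

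---

***Introduction —*** In 2025, Benedetti, Buhrman and Weggemans exhibited a task for which one quantum sample is worth exponentially many classical ones [1]. A player receives samples from a subset containing half of all $n$-bit strings and must name a string outside it. Given the uniform superposition over the subset, the Grover diffusion operator produces the superposition over the complement. A version of this game has since been run on trapped ions with up to 37-bit strings [2].

Two obstacles stand in the way of larger experiments. The first is that the diffusion operator contains an $n$-qubit Toffoli gate. Randomization lowers its $T$ count [3], but entangling gates remain. The second is noise. The estimate in [1] is based on the fidelity of the whole computation, so it covers only error rates that vanish with $n$. Work on other tasks does not indicate what to expect beyond that regime. Learning parities from quantum examples survives constant local noise [4], while learning quadratic phase states under local depolarization takes exponentially many copies [5].

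Dephasing has a special role here, because a fully dephased quantum sample is a classical sample. The quantum upper bound and the classical lower bound of [1] are thus the two ends of a one-parameter family of problems. In this Letter we extend both bounds, for random subsets, until they meet. They meet very near the classical end, where only about $\sqrt n$ of the $n$ qubits escape measurement. Proofs are in the Supplemental Material (SM).

***The coherence threshold —*** Let $\omega=\{0,1\}^n$, $N=2^n$ and $K=N/2$, and write $|S\rangle=K^{-1/2}\sum_{x\in S}|x\rangle$.

**Problem 1** (Dephased complement sampling). *A subset $S\subset\omega$ of size $K$ is drawn uniformly at random. The player receives $t$ copies of $|S\rangle$, every qubit of which has passed through the channel $\sigma\mapsto\eta\sigma+(1-\eta)\,\mathrm{diag}(\sigma)$. The player must output some $y\notin S$.*

The player knows $\eta$, but not which qubits were measured. Let $P_t(n,\eta)$ be the largest success probability, averaged over $S$, of any joint measurement on the $t$ samples. Lower bounds for this problem also hold for worst-case subsets. Our algorithms are average-case.

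The algorithm of [1] fails at every constant $\eta<1$. Its success probability is

$$\frac{1+(N-2)\left(\frac{1+\eta}{2}\right)^n}{N-1},\tag{1}$$

so it almost always returns an element of $S$. The task itself is far more robust.

**Theorem 1** (Informal, from Theorem 4 and Corollary 1 in SM). *For $n\ge3$ and $\eta>0$, one sample, one layer of single-qubit rotations and a computational basis measurement solve Problem 1 with error at most*

$$\frac{n\tan^2(\pi/n)}{2\eta^2}\sim\frac{\pi^2}{2n\eta^2}.$$

*Conversely, if $\eta\sqrt n\to0$, then for every fixed $\delta>0$, success probability $\frac12+\delta$ requires $N^{1-o(1)}$ samples.*

The separation of $1$ versus $\Omega(N)$ therefore needs no entangling gate on the player's side. It persists when each qubit suffers a phase flip with probability $\frac12-n^{-0.49}$. At probability $\frac12-n^{-0.51}$, even $N^{0.99}$ samples give no constant advantage.

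Our main result describes the transition. Let $\zeta$ be a standard normal variable, and for $\mu>0$ put

$$L=e^{\mu\zeta-\mu^2/2},\qquad a=\mathbb E\,\frac1{1+L},\qquad r=\frac a{1-a}>1.\tag{2}$$

**Theorem 2** (From Theorems 5, 6 and 7 in SM). *Let $\eta\sqrt n\to\mu\in(0,\infty)$. Then $P_1\to\frac12+\frac12\,\mathrm{erf}^2(\mu/\sqrt8)$. For every fixed integer $j\ge1$ and fixed $\gamma$ with $1-\frac1j<\gamma<1-\frac1{j+1}$,*

$$P_{\lceil N^\gamma\rceil}(n,\eta)\;\longrightarrow\;\frac{r^j}{1+r^j}.$$

For $\mu=1$, the limits are approximately as follows.

| Number of samples | Optimal success probability |
|---|---|
| $1$ | $0.57$ |
| $N^\gamma$, $\ 0<\gamma<1/2$ | $0.60$ |
| $N^\gamma$, $\ 1/2<\gamma<2/3$ | $0.70$ |
| $N^\gamma$, $\ 2/3<\gamma<3/4$ | $0.78$ |

Within a step, an exponential increase in the number of samples gains nothing in the limit. Across a step, the odds of success are multiplied by $r$. For any target probability in $(\frac12,1)$ other than the step heights, the exponent of the sample complexity is one of $0,\frac12,\frac23,\frac34,\dots$

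***The quantum algorithms —*** As observed in [1], $|S\rangle$ is an equal superposition of $|+^n\rangle$ and a balanced phase state. Changing their relative sign gives the complement state, and the diffusion operator does this by recognizing $|+^n\rangle$ exactly. A coarser test is enough. After dephasing, $\sum_iX_i$ is $\eta n\pm\mathcal O(\sqrt n)$ on the first branch and $\pm\mathcal O(\sqrt n)$ on the second. When $\eta n\gg\sqrt n$, the rotation

$$V_\phi=\left(e^{i\phi X}\right)^{\otimes n},\qquad\phi\approx\frac{\pi}{\eta n},$$

gives the branches opposite signs and hardly disturbs either.

The substitution of a transverse-field rotation by $\pi/n$ for the diffusion operator is due to Jiang, Rieffel and Wang, who used it in noiseless Grover search [6]. What we add is its use on subset states, its tolerance of dephasing, and its optimality. At the threshold, the best single-sample strategy replaces the rotation by a sign that depends on whether $\sum_iX_i$ exceeds about $\eta n/2$. This follows the distinguisher-to-swapper principle of Aaronson, Atia and Susskind [7].

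With many samples, the player can afford to wait for rare outcomes. For each $y$ there is an outcome of probability $\Theta(1/N)$ that is nearly $r$ times more likely when $y\notin S$ than when $y\in S$, in the spirit of maximum-confidence measurements [8]. As in the birthday problem for multicollisions [9], $j$ such outcomes can point to the same $y$ once $t$ passes $N^{1-1/j}$. A pretty good measurement [10] finds such a $y$. We make no claim about its running time.

The matching lower bound is the harder part. We write a dephased sample as a mixture of pure states supported on small subcubes. Below $N^{1-1/(j+1)}$ samples, with high probability no string has more than $j$ of these subcubes near it. We then prove an operator inequality saying that each nearby sample changes the odds of $y\notin S$ by a factor of at most $r+o(1)$. It holds even after the contents of all the other subcubes are revealed, which lets us apply it to the samples one at a time.

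***Towards experimental demonstrations —*** The single-sample results use only low moments of $S$. They hold unchanged for the random hyperplanes used in [2]. They also hold for the pseudorandom subsets of [1], after an efficient rerandomization that preserves their classical hardness. Without noise and at $n=37$, a layer of rotations wins the game of [2] with probability about $0.94$. The next theorem marks the limits of this simplification.

**Theorem 3** (Informal, from Theorem 8 and Propositions 1 and 2 in SM). *Suppose the player has one sample.*

1. *For random $S$, $\eta=1$ and $n\ge8$, the best success probability of adaptive single-qubit measurements with arbitrary classical processing is exactly*
$$\frac12+\frac{1+N\cos^{n+1}\!\big(\frac{\pi}{n+1}\big)}{2(N-1)}.$$
*It is attained by $V_{\pi/(n+1)}$.*
2. *A randomized circuit of two-qubit gates whose measured output is the answer needs depth $\Omega(\log n)$ to have a constant advantage on every subset.*
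3. *For random $S$, independent bit flips at rate $\nu\le\frac12$ limit the success probability to $\frac12+\mathcal O((1-\nu)^n)$.*

By the second item, the logarithmic depth of [1] is optimal in the worst case for such circuits, although depth one suffices on average.

***Discussion and future work —*** For every $S$, the dephased sample has fidelity at most $2\left(\frac{1+\eta}2\right)^n$ with $|S\rangle$. The game can therefore be won almost surely from states of fidelity $N^{-1+o(1)}$. Fidelity is a poor guide to the advantage when the noise is biased towards phase errors.

Our noise acts on the finished sample, as in storage or transmission. Errors inside the preparation circuit can spread, and we do not treat them. We also leave open the behavior at the edges $\gamma=1-1/j$, and the sample complexity of worst-case subsets above the threshold.

---

# Supplemental Material

## I. Dephased subset states

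Let $D_S$ be the projector onto $\mathrm{span}\{|x\rangle:x\in S\}$. A dephased sample is

$$\rho_S=\frac1K D_SWD_S,\qquad W=(\mathbb I+\eta X)^{\otimes n},\qquad W_{xx'}=\eta^{|x\oplus x'|}.$$

The rows of $W$ sum to $(1+\eta)^n$, which gives the fidelity bound quoted above. By definition,

$$P_t(n,\eta)=\max_{\{E_y\}}\ \mathbb E_S\sum_{y\notin S}\mathrm{Tr}\big(E_y\rho_S^{\otimes t}\big),$$

where the maximum is over POVMs. This is nondecreasing in $t$ and $\eta$, since the player can discard samples or dephase them further.

Put $M=n^{-1/2}\sum_iX_i$, which commutes with $W$.

**Lemma 1.** *Let $\eta\sqrt n\to\mu\in(0,\infty)$. Let $F$ be a polynomially bounded function of two variables that is almost surely continuous at $(\zeta,L)$. Then for every $y$,*

$$\langle y|F(M,W)|y\rangle=\frac1N\mathrm{Tr}\,F(M,W)\longrightarrow\mathbb E\,F(\zeta,L).$$

*Proof.* In the state $|y\rangle$, the $X_i$ are independent uniform signs, and

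$$\ln W=\sqrt n\,\mathrm{artanh}(\eta)\,M+\tfrac n2\ln(1-\eta^2).$$

The central limit theorem gives $(M,W)\to(\zeta,L)$ in distribution. Every moment of $M$ is bounded uniformly in $n$, and $\langle y|W^k|y\rangle\le\cosh^n(k\eta)\le e^{k^2n\eta^2/2}$. This gives uniform integrability. ∎

Since $\mathbb EL=1$, Jensen's inequality gives $a>\frac12$. Also $\mathbb E\frac L{1+L}=1-a$, and $r\to1$ as $\mu\to0$. We will approximate functions of $\zeta$ by real polynomials in the norm

$$\|p\|_\mu^2=\mathbb E\big[(1+L)^2p(\zeta)^2\big].$$

Polynomials are dense in this norm, because the underlying measure has finite exponential moments.

## II. Complement sampling from one sample

### A. The success probability

**Lemma 2.** *On one sample, the POVM $\{E_y\}$ succeeds with probability*

$$\frac12+\frac{1+Nb}{2(N-1)},\qquad\text{where}\quad b=-\frac1N\sum_y\mathrm{Re}\,\langle y|WE_y|y\rangle.$$

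*Proof.* Let $f=2\cdot1_S-1$ and $F=\mathrm{diag}(f)$, so that $\rho_S=(\mathbb I+F)W(\mathbb I+F)/(2N)$. Odd moments of $f$ vanish by symmetry under complementation. For $x\ne y$ we have $\mathbb Ef(x)f(y)=-1/(N-1)$. Hence

$$\mathbb E[f(y)\rho_S]=\frac{N\big(|y\rangle\langle y|W+W|y\rangle\langle y|\big)-2W}{2N(N-1)}.$$

The success probability is $\frac12-\frac12\sum_y\mathrm{Tr}\big(E_y\,\mathbb E[f(y)\rho_S]\big)$. Substituting and using $\mathrm{Tr}\,W=N$ proves the formula. ∎

The proof uses only complementation symmetry and the pair correlations. Both hold for a uniformly random affine hyperplane. They also hold for the pseudorandom subsets of [1], if the permutation is preceded by a random flip of the first bit and followed by a random invertible affine map. The composite is again a strong pseudorandom permutation, so the classical hardness proved in [1] still applies.

If the player applies a unitary $V$ and measures in the computational basis, then

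$$b=-\frac1N\sum_y\mathrm{Re}\big[\langle y|WV^\dagger|y\rangle\langle y|V|y\rangle\big].\tag{3}$$

For $V=2|+^n\rangle\langle+^n|-\mathbb I$ this equals $(1-\frac2N)\big(2(\frac{1+\eta}2)^n-1\big)$, which gives Eq. (1).

### B. A circuit of depth one

**Theorem 4.** *Let $n\ge3$ and $\eta>0$, and choose $\phi\in(0,\pi/2)$ with $\tan\phi=\tan(\pi/n)/\eta$. Applying $V_\phi$ to one sample and measuring fails with probability at most $n\tan^2(\pi/n)/(2\eta^2)$.*

*Proof.* Equation (3) factorizes over the qubits:

$$b=-\cos^n\!\phi\;\mathrm{Re}\,(\cos\phi-i\eta\sin\phi)^n.\tag{4}$$

For our angle, $\cos\phi-i\eta\sin\phi=e^{-i\pi/n}\cos\phi/\cos(\pi/n)$. Therefore

$$b\ge\cos^{2n}\phi=(1+\tan^2\phi)^{-n}\ge1-n\tan^2\phi.$$

Since $b\ge0$, Lemma 2 gives success probability at least $(1+b)/2$. ∎

### C. The optimal measurement at the threshold

**Theorem 5.** *If $\eta\sqrt n\to\mu\in(0,\infty)$, then $P_1\to(1+\tau^2)/2$, where $\tau=\mathrm{erf}(\mu/\sqrt8)$.*

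*Proof.* Let $\Delta=W-\mathbb I$ and $\tau_n=\mathrm{Tr}|\Delta|/(2N)$. By Lemma 1, $\tau_n\to\frac12\mathbb E|L-1|=\tau$. Polarization and $E_y\succeq0$ give

$$-\mathrm{Re}\,\langle y|WE_y|y\rangle\le\tfrac14\langle y|\Delta E_y\Delta|y\rangle.$$

Every diagonal entry of $|\Delta|$ equals $2\tau_n$, so Cauchy–Schwarz gives $\Delta|y\rangle\langle y|\Delta\preceq2\tau_n|\Delta|$. Summing over $y$ yields $b\le\tau_n^2$.

For the other direction take $V=\mathrm{sgn}\,\Delta$, with $\mathrm{sgn}\,0=1$. The two factors in Eq. (3) tend to $\mathbb E[L\,\mathrm{sgn}(L-1)]=\tau$ and $\mathbb E\,\mathrm{sgn}(L-1)=-\tau$. Thus $b\to\tau^2$. ∎

## III. Many samples: upper and lower bounds

In Secs. III A–C we assume $\eta\sqrt n\to\mu\in(0,\infty)$ and fix an integer $j\ge1$.

### A. An algorithm based on $j$-fold coincidences

For a fixed real polynomial $p$ of degree $k$, define

$$|v_y\rangle=p(M)|y\rangle,\qquad\lambda_y=N\langle v_y|\rho_S|v_y\rangle.$$

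The vector $v_y$ is supported within Hamming distance $k$ of $y$.

**Lemma 3.** *There are constants $\ell_0,\ell_1$, depending on $p$ and $\mu$, such that*

$$\mathbb E\big[\lambda_y^m\,\big|\,1_S(y)=\beta\big]\to\ell_\beta^m$$

*for every fixed integer $m\ge1$ and $\beta\in\{0,1\}$. The polynomial can be chosen so that both constants are positive and $\ell_0/\ell_1$ is arbitrarily close to $r$.*

*Proof.* By translation symmetry take $y=0$, and write $v=v_0$. Then

$$\lambda_0=2\sum_{x,x'}v(x)W_{xx'}v(x')\,1_S(x)1_S(x').$$

For fixed $l$, the cube has $\mathcal O(n^{(l-|x|)/2})$ walks of length $l$ from $0$ to $x$. Hence $|v(x)|=\mathcal O(e(x))$, where $e(x)=n^{-|x|/2}$. The product vector $e$ satisfies

$$\langle e|W|e\rangle=\Big(1+\tfrac1n+\tfrac{2\eta}{\sqrt n}\Big)^n=\mathcal O(1),$$

$$\|We\|^2=\Big[\big(1+\tfrac\eta{\sqrt n}\big)^2+\big(\eta+\tfrac1{\sqrt n}\big)^2\Big]^n=\mathcal O(1).$$

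Give the pair $(x,x')$ the weight $|v(x)|W_{xx'}|v(x')|$. The total weight is $\mathcal O(1)$. The pairs containing any given point other than $0$ have total weight $\mathcal O(n^{-1/2})$.

Expand $\lambda_0^m$ as a sum over $m$-tuples of pairs. Tuples in which two pairs share a point other than $0$ have total weight $\mathcal O(n^{-1/2})$. For every other tuple, the conditional expectation of the indicators factorizes over the pairs, up to $\mathcal O(1/N)$. So the conditional $m$th moment equals the $m$th power of the conditional mean, up to $o(1)$.

To compute the mean, put $u=v-v(0)|0\rangle$. Given $0\notin S$, the mean is $\frac12\langle u|(W+\mathbb I)|u\rangle+o(1)$. Given $0\in S$, there is the further term $2v(0)^2+2v(0)\langle0|W|u\rangle$. With $c=\mathbb E\,p(\zeta)$, Lemma 1 gives

$$\ell_0=\tfrac12\mathbb E\big[(1+L)(p(\zeta)-c)^2\big],\qquad\ell_1=\ell_0+2c^2+2c\,\mathbb E\big[L(p(\zeta)-c)\big].$$

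Now let $p$ approach $\frac1{1+L}-\frac12$ in the norm $\|\cdot\|_\mu$. Then $c\to a-\frac12$ and $\mathbb E[L(p-c)]\to1-2a$. Consequently

$$\ell_0\to\tfrac12a(2a-1),\qquad\ell_1\to\tfrac12(1-a)(2a-1).$$

Both limits are positive, and their ratio is $r$. ∎

**Theorem 6.** *If $t\ge N^\gamma$ for a fixed $\gamma>1-1/j$, then $\liminf P_t\ge r^j/(1+r^j)$.*

*Proof.* By monotonicity, assume $\gamma<1$ and $t=\lceil N^\gamma\rceil$. Take $p$ as in Lemma 3 and define

$$G_y=\sum_{I\subset[t],\,|I|=j}\big(|v_y\rangle\langle v_y|\big)^{\otimes I},\qquad G=\sum_yG_y,$$

with the identity on the samples outside $I$. The player measures $E_y=G^{-1/2}G_yG^{-1/2}$ and answers arbitrarily on the kernel of $G$.

Fix $S$ and a purification $\psi$ of $\rho_S^{\otimes t}$. Write $\langle\cdot\rangle$ for expectations in $\psi$, and set $g=\langle G\rangle$ and $H=\sum_{y\notin S}G_y$. We have $\langle G_y\rangle=\binom tj(\lambda_y/N)^j$. Lemma 3 with $m=j$ and $m=2j$ shows that $\mathbb E\big|\lambda_y^j-\ell_{1_S(y)}^j\big|\to0$. Hence, with probability $1-o(1)$ over $S$,

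$$\frac{\langle H\rangle}g=\frac{\ell_0^j}{\ell_0^j+\ell_1^j}+o(1),\qquad g=\Omega\big(N(t/N)^j\big).\tag{5}$$

The success probability on $S$ is at least $\|H^{1/2}G^{-1/2}\psi\|^2$. Since $H\preceq G$, and $|1-\sqrt x|\le|1-x|$ for $x\ge0$,

$$\big\|H^{1/2}(G^{-1/2}-g^{-1/2})\psi\big\|\le\|(\mathbb I-G/g)\psi\|=\frac{\sqrt{\langle G^2\rangle-g^2}}g.\tag{6}$$

It remains to bound the variance. The term of $\langle G^2\rangle$ indexed by $(y,I)$ and $(y',I')$, with $|I\cap I'|=l$, is

$$\Big(\frac{\lambda_y\lambda_{y'}}{N^2}\Big)^{j-l}\Big(\langle v_y|v_{y'}\rangle\langle v_{y'}|\rho_S|v_y\rangle\Big)^l.$$

The terms with $l=0$ sum to at most $g^2$. For $l\ge1$ there are at most $t^{2j-l}$ pairs $(I,I')$, and the term vanishes unless $|y\oplus y'|\le2k$. Its modulus is at most $\mathrm{poly}(n)N^{-(2j-l)}$, because $\|v_y\|_1\le\mathrm{poly}(n)$ and the entries of $\rho_S$ are at most $1/K$. As $t\le N$,

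$$\langle G^2\rangle-g^2\le\mathrm{poly}(n)\,N(t/N)^j.$$

The quantity $N(t/N)^j\ge N^{1-j(1-\gamma)}$ grows exponentially in $n$. So Eq. (6) tends to zero whenever Eq. (5) holds, and the success probability is at least $\ell_0^j/(\ell_0^j+\ell_1^j)-o(1)$. Finally let $\ell_0/\ell_1\to r$. ∎

### B. What one nearby sample can reveal

For $A\subseteq\omega$, write $|A)=\sum_{x\in A}|x\rangle$. A *subcube* $C$ is a set obtained by fixing some coordinates and leaving $\dim C$ of them free. Expanding $\mathbb I+\eta X=(1-\eta)\mathbb I+\eta(\mathbb I+X)$ on each qubit gives

$$W=\sum_Cw(C)\,|C)(C|,\qquad w(C)=\eta^{\dim C}(1-\eta)^{n-\dim C}.\tag{7}$$

For each $x$, the weights of the subcubes through $x$ form a probability distribution, under which $\dim C\sim\mathrm{Bin}(n,\eta)$.

Set $R=\lceil n/\sqrt{\ln n}\,\rceil$. Let $B$ be the Hamming ball of radius $R$ around $0$, and let

$$W_B=\sum_{C\subseteq B}w(C)\,|C)(C|\preceq W.$$

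For a set $T$ of coordinates, define

$$U_T=\{x\ne0:\ x_T=0,\ |x|\le R/2\}.$$

**Lemma 4.** *Fix $\epsilon>0$. For all large $n$, all $T$ with $|T|\le2jR$, and all vectors $\xi$,*

$$|\xi(0)|^2\le(r+\epsilon)\Big[\langle\xi|W_B|\xi\rangle+\sum_{x\in U_T}|\xi(x)|^2\Big].$$

*Proof.* Both sides depend only on the restriction of $\xi$ to $B$, so assume that $\xi$ is supported there. The subcubes of dimension zero then give

$$\|\xi\|^2\le(1-\eta)^{-n}\langle\xi|W_B|\xi\rangle=e^{\mathcal O(\sqrt n)}\langle\xi|W_B|\xi\rangle.\tag{8}$$

*A witness.* The function $p_*=\frac1{(1-a)(1+L)}$ satisfies $\mathbb E[Lp_*]=1$ and $\mathbb E[(L+L^2)p_*^2]=\frac1{1-a}=1+r$. By approximating and rescaling, choose a real polynomial $p$ with

$$\mathbb E[Lp(\zeta)]=1,\qquad\mathbb E[(L+L^2)p(\zeta)^2]\le1+r+\epsilon/2.$$

Factor $W=W''\otimes W'$, where $W''$ acts on the qubits in $T$ and $W'$ on the other $(1-o(1))n$ qubits. Let $M'$ be the analogue of $M$ on the latter qubits. Put

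$$h=(W'')^{-1}|0\rangle\otimes p(M')|0\rangle,\qquad g=Wh=|0\rangle\otimes W'p(M')|0\rangle.$$

Thus $g(x)=0$ unless $x_T=0$. We have $\langle0|(W'')^{-1}|0\rangle=(1-\eta^2)^{-|T|}\to1$. Lemma 1 therefore gives, uniformly in $T$,

$$g(0)\to1,\qquad\langle h|W|h\rangle+\|g\|^2-g(0)^2\le r+\epsilon/2+o(1).\tag{9}$$

*Tails.* Let $\|v\|_*=\sum_x2^{|x|}|v(x)|$. Then

$$\|h\|_*\le\Big(\frac{1+2\eta}{1-\eta^2}\Big)^{|T|}\mathrm{poly}(n)=e^{\mathcal O(\sqrt n)},\qquad\|g\|_*\le(1+2\eta)^n\|h\|_*.$$

Let $\mathrm{top}(C)$ be the largest Hamming weight in $C$, so that $C\not\subseteq B$ exactly when $\mathrm{top}(C)>R$. Multiplying over the coordinates gives

$$\sum_{C\ni x}w(C)\,|C|\,2^{\mathrm{top}(C)}\le2^{|x|}(1+3\eta)^n.$$

It follows that

$$\sum_{|x|>R/2}|g(x)|\le2^{-R/2}e^{\mathcal O(\sqrt n)},\qquad\|(W-W_B)h\|_1\le2^{-R}e^{\mathcal O(\sqrt n)}.\tag{10}$$

*Conclusion.* The identity $\langle g|\xi\rangle=\langle h|W|\xi\rangle$ can be rewritten as

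$$g(0)\xi(0)=\langle h|W_B|\xi\rangle-\sum_{x\in U_T}g(x)\xi(x)+\mathcal E.$$

By Eqs. (8) and (10), and since $\sqrt n=o(R)$, we have $|\mathcal E|\le o(1)\langle\xi|W_B|\xi\rangle^{1/2}$. By Cauchy–Schwarz, the other two terms together have squared modulus at most

$$\big(\langle h|W|h\rangle+\|g\|^2-g(0)^2\big)\Big[\langle\xi|W_B|\xi\rangle+\sum_{x\in U_T}|\xi(x)|^2\Big].$$

Equation (9) completes the proof. ∎

In the next lemma, the sum over $U_T$ comes from the player's ignorance of $S$ near $0$.

**Lemma 5.** *Fix $r'>r$ and $\gamma'<1$. For all large $n$, the following holds. Let $|T|\le2jR$, and let $Y\subseteq\omega\setminus\{0\}$ satisfy $|Y|\le N^{\gamma'}$ and $Y\cap U_T=\emptyset$. Conditioned on $0\notin S$ and on any value of $S\cap Y$,*

$$\mathbb E\big[D_SW_BD_S\big]\preceq r'\;\mathbb E\big[D_{S\cup\{0\}}W_BD_{S\cup\{0\}}\big].$$

*Proof.* Let $Q$ be the positive semidefinite form of $\mathbb E[D_{S\cup\{0\}}W_BD_{S\cup\{0\}}]$. For a vector $v$, put $\xi=\mathbb E[D_{S\cup\{0\}}]\,v$, so that $\xi(0)=v(0)$. Splitting each second moment into squared mean and variance gives

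$$Q(v)=\langle\xi|W_B|\xi\rangle+\sum_{C\subseteq B}w(C)\,\mathrm{Var}\Big(\sum_{x\in C}v(x)1_S(x)\Big).$$

On the $N'=(1-o(1))N$ points outside $Y\cup\{0\}$, the set $S$ is a uniform subset of fixed density $q=\frac12+o(1)$. On these points $\xi=qv$. The indicators have covariance matrix $q(1-q)\frac{N'}{N'-1}(\mathbb I-J/N')$, where $J$ is the all-ones matrix. The variance belonging to $C$ is therefore at least

$$q(1-q)\Big(1-\frac{|C|}{N'}\Big)\sum_{x\in C\cap U_T}|v(x)|^2=(1-o(1))\sum_{x\in C\cap U_T}|\xi(x)|^2.$$

If $x\in U_T$, every subcube through $x$ of dimension at most $R/2$ lies in $B$. These subcubes have total weight $1-o(1)$. Lemma 4 with $\epsilon<r'-r$ now gives

$$Q(v)\ge|v(0)|^2/r'\quad\text{for all }v.\tag{11}$$

Write $e_0=|0\rangle$ and $u=v-v(0)e_0$. The lemma asserts that $Q(u)\le r'Q(v)$, and we may assume $Q(u)>0$. We have $1/r'\le Q(e_0)\le1$, so Eq. (11) gives $Q(e_0+su)\ge Q(e_0)/r'$ for every $s\in\mathbb C$. Minimizing over $s$ yields

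$$|Q(e_0,u)|^2\le(1-1/r')\,Q(e_0)\,Q(u).$$

Hence

$$Q(v)\ge\min_sQ(u+se_0)=Q(u)-\frac{|Q(e_0,u)|^2}{Q(e_0)}\ge\frac{Q(u)}{r'}.\qquad∎$$

### C. A lower bound against joint measurements

**Theorem 7.** *If $t\le\lceil N^\gamma\rceil$ for a fixed $\gamma<1-\frac1{j+1}$, then $\limsup P_t\le r^j/(1+r^j)$.*

*Proof.* We may assume $\gamma>0$. Fix $r'>r$. For a tuple $\mathbf C=(C_1,\dots,C_t)$ of subcubes, set

$$\sigma(\mathbf C,S)=\bigotimes_{i=1}^t\frac{w(C_i)}K\,|C_i\cap S)(C_i\cap S|.$$

By Eq. (7), $\rho_S^{\otimes t}=\sum_{\mathbf C}\sigma(\mathbf C,S)$. For fixed $S$, the traces of these terms form a probability distribution. Under it the $C_i$ are independent, and

$$\Pr[C_i=C]=\frac{w(C)|C\cap S|}K\le\frac{2w(C)|C|}N.$$

*Step 1: few samples are near any string.* Call $\mathbf C$ *$y$-good* if every $C_i$ has dimension at most $R$ and at most $j$ of them meet the ball of radius $R$ around $y$. First,

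$$\Pr[\dim C_i>R]\le2\Pr[\mathrm{Bin}(n,\eta)>R]\le2(e\eta n/R)^R=e^{-\Omega(n\sqrt{\ln n})}.$$

Second, a subcube of dimension at most $R$ that meets the ball lies within distance $2R$ of $y$. A ball of radius $2R$ has $N^{o(1)}$ points, and the weights through each point sum to one. So this event has probability at most $N^{-1+o(1)}$. By a union bound, $\mathbf C$ is $y$-good for all $y$ simultaneously, except with probability

$$te^{-\Omega(n\sqrt{\ln n})}+N\big(tN^{-1+o(1)}\big)^{j+1}=o(1).$$

The success probability $P$ of any POVM $\{E_y\}$ thus satisfies

$$P\le o(1)+\frac12\sum_y\mathrm{Tr}(E_y\Gamma_y),\qquad\Gamma_y=\mathbb E\Big[\sum_{\mathbf C\ y\text{-good}}\sigma(\mathbf C,S)\,\Big|\,y\notin S\Big].\tag{12}$$

*Step 2: insert $y$ into one sample at a time.* By translation symmetry take $y=0$. Group the $0$-good tuples by $I=\{i:C_i\subseteq B\}$, which has at most $j$ elements. Within one group, fix $i\in I$ and all the subcubes $C_l$ with $l\ne i$. Then $C_i$ ranges over all subcubes of $B$, because the choice affects neither goodness nor $I$. Summing over $C_i$ turns the $i$th tensor factor into $D_SW_BD_S/K$.

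Let $Y=\big(\bigcup_{l\ne i}C_l\big)\setminus\{0\}$. It has at most $t2^R\le N^{\gamma+o(1)}$ points. Let $T$ consist of the coordinates that equal $1$ at some point of a subcube $C_l$, $l\neq i$, that meets $B$. Each such subcube contributes $\mathrm{top}(C_l)\le2R$ coordinates, so $|T|\le2jR$. A point of $Y\cap B$ is nonzero and has all its ones in $T$. Hence $Y\cap U_T=\emptyset$.

Conditioned on $S\cap Y$, all the other tensor factors are fixed positive operators. This remains true if $S$ has already been replaced by $S\cup\{0\}$ in some of them. By Lemma 5, replacing $S$ by $S\cup\{0\}$ in factor $i$ gives an upper bound in the operator order, at the cost of a factor $r'$.

Do this for each $i\in I$ in turn. For $i\notin I$ the replacement changes nothing, since a subcube of dimension at most $R$ that contains $0$ lies in $B$. Summing over the groups,

$$\Gamma_0\preceq(r')^j\;\mathbb E\Big[\sum_{\mathbf C\ 0\text{-good}}\sigma(\mathbf C,S\cup\{0\})\,\Big|\,0\notin S\Big].$$

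*Step 3: change the conditioning.* For a fixed good tuple, $\sigma(\mathbf C,S\cup\{0\})$ depends only on the intersection of $S$ with $\big(\bigcup_lC_l\big)\setminus\{0\}$. This set has $z\le N^{\gamma+o(1)}$ points. Consider a possible intersection of size $k$. Its probability given $0\notin S$, divided by its probability given $0\in S$, is

$$\frac{\binom{N-1-z}{K-k}\big/\binom{N-1}{K}}{\binom{N-1-z}{K-1-k}\big/\binom{N-1}{K-1}}=\frac{K-z+k}{K-k}=1+o(1).$$

We may therefore condition on $0\in S$ instead, and then add back the tuples that are not good. For every $y$ this gives

$$\Gamma_y\preceq(1+o(1))\,(r')^j\;\mathbb E\big[\rho_S^{\otimes t}\,\big|\,y\in S\big].$$

Substituting into Eq. (12) yields

$$P\le o(1)+(1+o(1))(r')^j(1-P).$$

Let $n\to\infty$ and then $r'\to r$. ∎

### D. Sample complexity

**Corollary 1.** *Fix $s\in(\frac12,1)$, and let $t_s$ be the least $t$ with $P_t\ge s$.*

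1. *If $\eta\sqrt n\to\mu\in(0,\infty)$ and $r^{j-1}<\frac s{1-s}<r^j$, then $t_s=N^{1-1/j+o(1)}$.*
2. *If $\eta\sqrt n\to0$, then $t_s\ge N^{1-o(1)}$.*

*Proof.* In the first case, the upper bound is Theorem 6. The lower bound is trivial for $j=1$, and otherwise follows from Theorem 7 with $j-1$ in place of $j$.

In the second case, fix $\gamma<1$ and choose $j$ with $\gamma<1-\frac1{j+1}$. For every $\mu>0$ we eventually have $\eta\le\mu/\sqrt n$. Monotonicity and Theorem 7 give

$$\limsup P_{\lceil N^\gamma\rceil}\le\frac{r(\mu)^j}{1+r(\mu)^j}.$$

The right side tends to $\frac12$ as $\mu\to0$. ∎

## IV. Limits on the circuit and on the noise

### A. Single-qubit measurements

A POVM is *fully separable* if each element is a sum of operators $|v\rangle\langle v|$ with $v$ a product vector. This includes all adaptive single-qubit measurements followed by classical processing.

**Theorem 8.** *Let $\eta=1$, $n\ge8$ and $\phi=\pi/(n+1)$. Every fully separable POVM on one sample has $b\le\cos^{n+1}\phi$. Applying $V_\phi$ and measuring attains equality.*

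*Proof.* Equality follows from Eq. (4), since $\cos n\phi=-\cos\phi$. For the upper bound, put $c=\cos\phi$ and $\kappa=\tan\phi$. We first show that

$$\Psi(\theta):=\ln\frac{2c-\cos\theta}c-\kappa(\theta-\phi)\ge0\qquad(0\le\theta\le\pi).\tag{13}$$

We have $\Psi(\phi)=\Psi'(\phi)=0$, and $\Psi''$ has the sign of $2c\cos\theta-1$. So $\Psi$ is convex, and hence nonnegative, on an initial interval containing $\phi$. On the rest of $[0,\pi]$ it is concave. It remains to check the right endpoint, where

$$\Psi(\pi)\ge\ln3-\tfrac{8\pi}9\tan\tfrac\pi9>0.$$

Now consider a term $|v\rangle\langle v|$ of $E_y$, with $v=\bigotimes_iv_i$ and $v_i=\alpha_i|+\rangle+\beta_i|-\rangle$. It contributes $-\mathrm{Re}\prod_iz_i$ to $b$, where

$$z_i=\tfrac12\alpha_i\big(\bar\alpha_i+(-1)^{y_i}\bar\beta_i\big).$$

Define a one-qubit state and its expectations by

$$\sigma=\Big(1-\frac1{4c^2}\Big)|+\rangle\langle+|+\frac1{4c^2}|-\rangle\langle-|,\qquad g_i=\langle v_i|\sigma|v_i\rangle.$$

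We claim that the contribution is at most $c^{n+1}\prod_ig_i$. This is clear if some $z_i$ vanishes. Otherwise write $z_i=|\alpha_i|^2u_i$ and $\theta_i=|\arg u_i|\in[0,\pi]$. Then $|\beta_i|^2=|\alpha_i|^2|2u_i-1|^2$. The AM–GM inequality and Eq. (13) give

$$g_i=|\alpha_i|^2\Big(1+\frac{|u_i|^2-|u_i|\cos\theta_i}{c^2}\Big)\ge|z_i|\,\frac{2c-\cos\theta_i}{c^2}\ge\frac{|z_i|}c\,e^{\kappa(\theta_i-\phi)}.$$

Let $\vartheta=|\arg\prod_iz_i|\in[0,\pi]$, so that $\vartheta\le\sum_i\theta_i$. Using $n\phi=\pi-\phi$,

$$-\mathrm{Re}\prod_iz_i\le c^n\,\max\{0,-\cos\vartheta\}\,e^{-\kappa(\vartheta-\pi+\phi)}\prod_ig_i.$$

The factor depending on $\vartheta$ is largest at $\vartheta=\pi-\phi$, where it equals $c$. This proves the claim. Over all terms of the POVM, the products $\prod_ig_i$ sum to $\mathrm{Tr}\,\sigma^{\otimes n}=1$. ∎

### B. Depth in the worst case

**Proposition 1.** *Consider a probability distribution over depth-$d$ circuits of two-qubit gates. Each acts on one noiseless sample and on ancillas in $|0\rangle$, and outputs the result of measuring $n$ designated qubits. If the success probability is at least $\frac12+\delta$ for every $S$ of size $K$, where $\delta>0$, then*

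$$(2^d+1)^2\ge\delta n/\lceil1/\delta\rceil^2.$$

*Proof.* Put $m=\lceil1/\delta\rceil$, and draw coordinates $i_1,\dots,i_m$ independently and uniformly. Draw a uniform pair $1\le k\le l\le m$ and a uniform bit $\beta$. Let $u$ be the indicator of $\{i_k,\dots,i_l\}$, and take $S=\{x:u\cdot x=\beta\}$. Then

$$|S\rangle=\frac{\mathbb I+(-1)^\beta Z^u}{\sqrt2}\,|+^n\rangle.$$

It suffices to bound the average success probability of a fixed circuit $V$ on this distribution.

Let $O_i=V^\dagger Z_{\mathrm{out}(i)}V$. Averaged over $\beta$, the success probability is

$$\frac12-\frac12\,\mathrm{Re}\Big\langle\Big(\prod_{i:\,u_i=1}O_i\Big)Z^u\Big\rangle,$$

where the expectation is in the product state $|+^n\rangle|0\dots0\rangle$.

Let $A_i$ be the light cone of output $i$, together with input qubit $i$. Each $A_i$ has at most $2^d+1$ qubits, and each qubit lies in at most $2^d+1$ of these sets. So $A_{i_1},\dots,A_{i_m}$ are pairwise disjoint except with probability at most $m^2(2^d+1)^2/(2n)$. When they are disjoint, the expectation equals $z_k\cdots z_l$, where $z_s=\langle O_{i_s}Z_{i_s}\rangle$ lies in the unit disc.

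We now use a Fejér-type inequality:

$$\mathrm{Re}\sum_{k\le l}z_k\cdots z_l\ge-\frac{m+1}2.$$

When all $|z_s|=1$, it follows by expanding $\big|\sum_{s=0}^mz_1\cdots z_s\big|^2\ge0$. It extends to the discs because the sum is affine in each $z_s$. There are $m(m+1)/2$ pairs $(k,l)$, so the average real part is at least $-1/m$. Therefore

$$\delta\le\frac1{2m}+\frac{m^2(2^d+1)^2}{2n}.$$

Since $1/m\le\delta$, the claim follows. ∎

### C. Bit flips

**Proposition 2.** *Suppose that each qubit of a single sample also suffers an independent bit flip with probability $\nu\le\frac12$. For random $S$ and any $\eta$, the success probability is at most*

$$\frac12+\frac{1+N(1-\nu)^n}{2(N-1)}.$$

*Proof.* Absorb the bit-flip channel $\mathcal N$ into the POVM. Bit flips commute with $W$, so Lemma 2 applies with

$$b=-\frac1N\sum_y\mathrm{Re}\,\mathrm{Tr}\big(E_y\,\mathcal N(|y\rangle\langle y|)\,W\big).$$

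In the Hadamard basis, $W$ is diagonal with entries $W_s\ge0$ that sum to $N$. The $(s,s')$ entry of $\mathcal N(|y\rangle\langle y|)$ has modulus $(1-2\nu)^{|s\oplus s'|}/N$. Cauchy–Schwarz gives $\sum_y|\langle s'|E_y|s\rangle|\le1$. Hence

$$b\le\frac1{N^2}\sum_{s,s'}(1-2\nu)^{|s\oplus s'|}\,W_{s'}=(1-\nu)^n.\qquad∎$$
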